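# The Price of Discretization in Performative Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen and Li make performative policy learning tractable by releasing a policy that is constant on each of $k$ intervals of the manipulatable feature. This paper determines how much policy value that restriction can cost. The answer depends on the sensitivity $G$ of the agents' response, and not on the number of feature values. Normalize treatment effects to $[-1,1]$, let $G=k^\alpha$ with $\alpha$ not an integer, and put $n=\lceil\alpha\rceil$. As $k\to\infty$, the worst-case loss of the best $k$-piece policy converges to $(1-\frac1n)^n$ against monotone policies, and to $(1-\frac1{n+1})^{n+1}$ against all policies. More generally, we identify the whole worst-case relation between the discretized and the optimal value: it is the Hill–Kertz prophet curve for dependent random variables. Without a bound on $G$, the worst-case loss is $1/e$ for every $k\ge2$, the same as for a single cutoff. Knots fixed in advance, such as equally spaced ones, can lose nearly $1/e$ even when $G$ is a constant.

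## 1 Introduction

A released policy both allocates a treatment and rewards effort. When agents can change their features [2, 3], the second role can make it optimal to use many different treatment probabilities [4, 5]. Such policies are hard to learn, so a principal would like to work with a coarser class.

Chen, Chen and Li [1] propose piecewise constant policies. Their Proposition 2 shows that agents who move will then move to the knots. Each agent responds to a short evaluation vector, and a classifier can learn this response. They expect the accompanying loss to be small. In their simulations, performance is governed by the number of pieces far more than by the true number of feature values. They give no bound on the loss.

This raises a basic question: **how much of the performative optimum can a policy with $k$ pieces retain?** Without strategic behavior, two pieces suffice for a monotone treatment effect. With strategic behavior, a small rounding error can send an agent to a distant feature value.

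### 1.1 Our work

A rounded incentive scheme is usually repaired by attaching a small bonus to the options the principal prefers. Here the reward is a probability, so the bonus at $u$ cannot exceed the *headroom* $1-\pi(u)$. A budget of $k$ values can handle headrooms that lie within a factor of about $k$ of each other. Headrooms far below $1/G$ can be removed at little cost. The features therefore fall into about $\log_kG$ bands.

A bonus in a band with large headroom outweighs any bonus in the later bands. Each agent thus behaves like a gambler who inspects the bands in order and takes the first acceptable offer. The unrestricted policy plays the role of a prophet. We show that this analogy gives the exact answer.

**Contributions.**

1. We give a rounding procedure whose value obeys a prophet inequality, for arbitrarily heterogeneous additive costs (Theorem 1).
2. We construct matching instances. They show that the whole curve is sharp, and locate its transitions at $G\asymp k^n$ (Theorem 2 and Corollary 1).
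3. We show that the regularity assumption of [1] alone gives no worst-case improvement over one cutoff (Proposition 1).
4. We show that fixed knots can fail however many are used, and give a condition under which equal spacing is safe (Propositions 2 and 3).

### 1.2 Related works

**Policy Learning with Strategic Agents.** Munro [4], Tsirtsis et al. [5] and Braverman and Garg [6] show that randomized rules can beat deterministic ones. Tsirtsis et al. also prove that optimization is NP-hard, and that a monotone policy is optimal under outcome-monotonic costs. We know of no earlier sharp comparison between $k$-piece policies and the optimum in this model.

**Coarse Mechanisms.** Zhang and Misra [7] study coarse personalization for non-strategic units. The cost of coarseness often vanishes as classes are added, as in priority service [8] and the price lists of Jin and Li [9]. Hart and Nisan [10] show that finite menus can perform poorly for unbounded correlated values, whereas rounding succeeds for bounded values. Our payoffs are bounded, and the obstruction is the cap on the reward. Rounding with a bonus is an established technique [10, 11], which we use inside each band and in Proposition 3. The cutoff bound in Proposition 1 adapts the analysis of single prices and revenue-ordered assortments [12, 13].

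**Prophet Inequalities.** Hill and Kertz [14] consider $m\ge2$ arbitrarily dependent variables in $[0,1]$ with optimal stopping value $x$. They prove that the expected maximum is at most $mx-(m-1)x^{m/(m-1)}$, and that this is sharp. The curve is theirs, and our lower bounds use the familiar geometric value distribution associated with it. Their gambler may use the history. A released policy cannot, so we prove a memoryless version in Lemma 1. Random thresholds are also standard in online search, robust pricing and robust stopping [15, 16, 17].

## 2 Problem Setup

### 2.1 Agents and policy value

We condition on the fixed feature $v$ and suppress it until Section 5. The manipulatable feature lies in a finite ordered set $\mathcal U$, whose size enters none of our bounds. The conditional average treatment effect (CATE) is $\tau:\mathcal U\to[-1,1]$. A policy is a map $\pi:\mathcal U\to[0,1]$.

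An agent has a random cost vector $C\in\mathbb R^{\mathcal U}$ and reports
$$u^\pi=\operatorname{argmax}_{u}\{\pi(u)-C(u)\},$$
with ties going to the larger feature. The law of $u^\pi$ is the behavior model $p(\cdot\mid\pi)$. We say that the agent *yields* $\pi(u^\pi)\tau(u^\pi)$. The policy value $V(\pi)$ is the expected yield.

**Assumption 1 (Sensitivity).** There is $G\ge1$ such that, for every $\pi$ and $z\in[0,1]$,
$$d_{\rm TV}\big(p(\cdot\mid(1-z)\pi),\,p(\cdot\mid\pi)\big)\le Gz.$$

This is a one-directional form of the bounded performative gradient in [1]. Since $|\pi\tau|\le1$, it gives
$$V((1-z)\pi)\ge V(\pi)-3Gz. \tag{1}$$

Two natural mechanisms satisfy it.

- *Heterogeneous cost coefficient.* Let $C=cC^0$, with $c$ uniform on $[1-1/G,1]$ and independent of $C^0$. Shrinking the policy amounts to replacing $c$ by $c/(1-z)$. These two variables are at total variation distance at most $Gz$.
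- *Softmax manipulation with multiplier $G$.* This corresponds to Gumbel noise in the utilities. Shrinking the policy multiplies each choice probability by at least $e^{-Gz}$.

**Assumption 2 (Regular instance).** We have $\mathcal U\subset[0,1]$, the CATE is nondecreasing, and $C(u)=\phi(|u-u_0|)$. The pair $(u_0,\phi)$ is random, with $u_0\in\mathcal U$, $\phi$ strictly increasing and $\phi(0)=0$.

The condition on costs is the additive form of regular manipulation in [1, Assumption 5].

### 2.2 Policy classes

We compare the suprema of $V$ over five classes.

| Symbol | Policies |
|---|---|
| $V^*$ | all policies |
| $V^\uparrow$ | nondecreasing policies |
| $V_k^{\rm lev}$ | policies taking at most $k$ distinct values |
| $V_k^{\rm pc}$ | policies constant on each of at most $k$ intervals, with optimized knots |
| $V_k^{\rm eq}$ | policies constant on each of $k$ equal intervals of $[0,1]$ |

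All five lie in $[0,1]$, and $V_k^{\rm eq}\le V_k^{\rm pc}\le V_k^{\rm lev}\le V^*$. These quantities describe a principal who knows the population. A gap between them is therefore a loss that no learning algorithm within the smaller class can avoid.

For $x\in[0,1]$ define
$$\Phi_m(x)=\inf_{0<\gamma\le1}\big\{m(1-\gamma^{1/m})x+\gamma\big\}. \tag{2}$$
Then $\Phi_1(x)=x$, and $\Phi_m(x)=mx-(m-1)x^{m/(m-1)}$ for $m\ge2$. The function $\Phi_m$ is nondecreasing, concave and $m$-Lipschitz, with
$$\max_{x\in[0,1]}\{\Phi_m(x)-x\}=(1-1/m)^m. \tag{3}$$

## 3 Main Methodology

We now round a given policy $\pi^*$. Fix integers $n\ge1$ and $N\ge2$, and set
$$\epsilon=1/N,\qquad \rho=\lceil(N+1)G^{1/n}\rceil,\qquad z_i=\rho^{-i}.$$

### 3.1 Partition the features by headroom

Let $\pi=(1-z_n)\pi^*$. Its headroom lies in $[z_n,1]$, and (1) gives $V(\pi)\ge V(\pi^*)-3\epsilon$.

For $q\in\{1,\dots,N\}$, consider the *gaps* $(qz_i,(q+1)z_i)$ with $1\le i<n$. These intervals are disjoint over all pairs $(q,i)$. We can therefore fix $q$ so that $1-\pi(u^\pi)$ falls in one of its gaps with probability at most $\epsilon$.

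Removing these gaps from $[z_n,1]$ leaves $n$ closed intervals. *Band $i$* consists of the features whose headroom lies in the $i$-th interval from the right.

On band $i$, round $\pi$ down to a multiple of $\epsilon z_i$ and $\tau$ down to a multiple of $\epsilon$. The rounded headroom stays in the same interval, because both $1$ and the interval's right endpoint are multiples of $\epsilon z_i$.

A *cell* $E$ is a maximal nonempty set of features with the same band, the same rounded propensity $\pi_E$, and the same rounded CATE $\tau_E>0$. Put $g_E=\pi_E\tau_E$. Each band has at most $N^2\rho$ rounded propensities, so there are at most $nN^3\rho$ cells.

### 3.2 Couple the thresholds

For $\gamma\in(0,1)$ and $j\ge1$, define
$$\sigma_j(a)=\gamma(1-a/j)^{-j}\quad(0\le a<j),\qquad \sigma_j(a)=\infty\quad(a\ge j).$$
These thresholds are nonincreasing in $j$. Where finite, they satisfy $\sigma_j'(a)\ge\gamma$.

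**Lemma 1.** *Let $t_1,\dots,t_m\in[-\infty,1]$ and $\lambda=m(1-\gamma^{1/m})$. Let $F(a)=t_j$ for the first $j$ with $t_j>\sigma_j(a)$, and let $F(a)=0$ if there is no such $j$. Then*
$$\int_0^\lambda F(a)\,da\ \ge\ \max\{\gamma,t_1,\dots,t_m\}-\gamma.$$

The proof is in Appendix A.1. One random number $a$ sets all the thresholds, and they do not depend on the sequence. A single policy can thus apply the rule to every agent at once.

### 3.3 Banded rounding

The procedure has two versions. The *level version* uses $m=n$ and $s_i=\sigma_i$ for $1\le i\le n$. The *piece version* uses $m=n+1$ and $s_i=\sigma_{i+1}$ for $0\le i\le n$.

> **Algorithm 1: Banded Rounding**
>
> 1. Draw $a$ uniformly from $[0,m(1-\gamma^{1/m})]$.
> 2. Call a cell $E$ in band $i$ *open* if $g_E>s_i(a)$. Its *offer* is $P_a(E)=\pi_E+z_i(g_E-s_i(a))$.
> 3. Give each open cell a *site*. In the level version, the site is $E$. In the piece version, it is $[\min E,\max E]\cap\mathcal U$ if $g_E>s_0(a)$, and $\{\min E,\max E\}$ otherwise.
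> 4. Let $\pi_a(u)$ be the largest offer whose site contains $u$, or $0$ if there is none.

For an open cell $E$ in band $i$ and any cell $E'$ in a later band, the construction ensures
$$\pi_E<P_a(E)<\pi_E+z_i\le1,\qquad \pi_E+z_i\le\pi_{E'}. \tag{4}$$

The extra threshold $s_0$ concerns agents who start between the endpoints of a cell. Filling that interval serves the agents who cannot move, but may discourage those who can. This decision acts as one more stage of the stopping problem.

## 4 Theoretical Analysis

### 4.1 Approximation guarantee

**Theorem 1 (Value of banded rounding).** *Let Assumption 1 hold. Let $n\ge1$, $\delta\in(0,1)$, $N=\lceil22n/\delta^2\rceil$ and $k\ge10nN^4G^{1/n}$. Then*

*(a)* $V^*\le\Phi_n(V_k^{\rm lev})+\delta$.

*If Assumption 2 also holds, then*

*(b)* $V^\uparrow\le\Phi_n(V_k^{\rm pc})+\delta$,

*(c)* $V^*\le\Phi_{n+1}(V_k^{\rm pc})+\delta$.

The proof is in Appendix A.2. Part (a) uses no geometry, so it covers manipulatable features of any dimension. Since $\Phi_m(x)\le mx$, order $G^{1/n}$ pieces retain a $1/(n+1)$ share of the optimum, up to an additive $\delta$. The guarantee is thus informative even when $k\ll G$, where a direct perturbation bound gives nothing.

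### 4.2 Matching lower bounds

**Theorem 2 (Sharpness).** *Let $n,k\ge1$, $x,\delta\in(0,1)$ and $G\ge24\delta^{-1}(16nk/\delta)^{n-1}$. Each of the following holds for some instance with $\tau(u)=u$ that satisfies Assumptions 1 and 2.*

*(a) Provided $n\ge2$: $V_k^{\rm lev}\le x+\delta$ and $V^\uparrow\ge\Phi_n(x)-\delta$.*

*(b) $V_k^{\rm pc}\le x+\delta$ and $V^*\ge\Phi_{n+1}(x)-\delta$.*

The proof is in Appendix A.3 and works for any tie-breaking rule. Theorem 1 requires $G\lesssim k^n$ and Theorem 2 requires $G\gtrsim k^{n-1}$, with constants depending only on $n$ and $\delta$. Together they determine the whole curve throughout this range. By (3), we obtain the following.

**Corollary 1 (Price of discretization).** *Fix a non-integer $\alpha>0$, and let $G=k^\alpha$ and $n=\lceil\alpha\rceil$. Take suprema over all instances satisfying Assumptions 1 and 2. Then*
$$\lim_{k\to\infty}\sup\,(V^*-V_k^{\rm lev})=\lim_{k\to\infty}\sup\,(V^\uparrow-V_k^{\rm pc})=\Big(1-\frac1n\Big)^n,$$
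$$\lim_{k\to\infty}\sup\,(V^*-V_k^{\rm pc})=\Big(1-\frac1{n+1}\Big)^{n+1}.$$

| Limiting worst-case loss | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $\alpha\to\infty$ |
|---|---|---|---|---|
| $V^*-V_k^{\rm lev}$ and $V^\uparrow-V_k^{\rm pc}$ | $0$ | $1/4$ | $8/27$ | $1/e$ |
| $V^*-V_k^{\rm pc}$ | $1/4$ | $8/27$ | $81/256$ | $1/e$ |

The loss is a step function of $\log_kG$. For example, increasing the number of pieces from $G^{0.51}$ to $G^{0.99}$ does not change the limiting worst case.

**Remark.** The limit for $V^*-V_k^{\rm lev}$ is the same over softmax populations with multiplier $G$. Appendix A.3 includes this case.

Regular manipulation places no bound on $G$. In that generality, additional knots do not improve the worst case at all.

**Proposition 1.** *Let $x=\sup_{t>0}V(\mathbb I\{\tau\ge t\})$. Every instance satisfies $V^*\le x+x\ln(1/x)$. Over instances satisfying Assumption 2 alone, $\sup(V^*-V_k^{\rm pc})=1/e$ for every $k\ge2$.*

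The proof is in Appendix A.4.

## 5 Practicality of Fixed Knots

### 5.1 Equal spacing

The coarse discretization experiment of [1] uses equally spaced knots. Theorem 1 does not extend to any knots chosen without regard to the population.

**Proposition 2.** *For every $\delta>0$ there is a constant $G(\delta)$ with the following property. For every partition of $[0,1]$ into finitely many intervals, there is an instance with $\tau(u)=u$, satisfying Assumptions 1 and 2 with $G=G(\delta)$, on which every policy constant on those intervals has value at most $V^\uparrow-1/e+\delta$.*

The hard instances have costs that rise steeply inside an interval. Excluding this makes equal spacing safe.

**Proposition 3.** *Let Assumption 1 hold and $\mathcal U\subset[0,1]$. If $\tau$ and every cost vector are $L$-Lipschitz, with $L>0$, then $V^*-V_k^{\rm eq}\le5\sqrt{GL/k}$.*

The proofs are in Appendices A.5 and A.6. Proposition 3 covers the linear cost of [1] when its coefficient is dispersed as in Section 2.1. The bound does not depend on the true number of feature values, in line with the simulations in [1].

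### 5.2 Share the knots across fixed features

In [1], the propensities depend on $v$ but the knots do not. This changes only the constants in Theorem 1(c), provided that the cost distribution does not depend on $v$ and each $\tau(\cdot,v)$ is nondecreasing and $L$-Lipschitz.

To see this, cover these CATEs by a sup-norm $\delta$-net of nondecreasing functions, of size $J=J(L,\delta)$. Apply the theorem to each member and pool the knots, which multiplies $k$ by at most $J$. Replacing a CATE by its representative changes every policy value by at most $\delta$.

Let $x_v$ be the best value at $v$ with the pooled knots. Since $\Phi_{n+1}$ is $(n+1)$-Lipschitz, we have $V_v^*\le\Phi_{n+1}(x_v)+(n+3)\delta$. Concavity then gives
$$\mathbb E_vV_v^*\le\Phi_{n+1}(\mathbb E_vx_v)+(n+3)\delta.$$

## 6 Conclusion

The worst-case cost of discretizing a policy for strategic agents is that of a stopping problem with $\lceil\log_kG\rceil$ stages. Comparing piecewise constant policies with non-monotone ones adds one more stage. Regular manipulation alone does not make the loss small. Bounded sensitivity together with Lipschitz costs and effects does.

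The results concern approximation, and do not address how to learn good knots from data. The constants in Theorem 1 are large and have not been optimized. The limiting loss at the transitions $G=\Theta(k^n)$ remains open.

## References

[1] Q. Chen, Y. Chen and B. Li. Practical performative policy learning with strategic agents. arXiv:2412.01344, 2024.

[2] M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.

[3] J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.

[4] E. Munro. Treatment allocation with strategic agents. arXiv:2011.06528.

[5] S. Tsirtsis, B. Tabibian, M. Khajehnejad, A. Singla, B. Schölkopf and M. Gomez Rodriguez. Optimal decision making under strategic behavior. arXiv:1905.09239.

[6] M. Braverman and S. Garg. The role of randomness and noise in strategic classification. arXiv:2005.08377.

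[7] W. W. Zhang and S. Misra. Coarse personalization. arXiv:2204.05793.

[8] R. Wilson. Efficient and competitive rationing. *Econometrica*, 1989.

[9] Y. Jin and Y. Li. Coarse price discrimination. arXiv:2611.29933, 2026.

[10] S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. arXiv:1304.6116.

[11] M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 2008.

[12] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. *SODA*, 2005.

[13] G. Berbeglia and G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 2020.

[14] T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the American Mathematical Society*, 278:197–207, 1983.

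[15] R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[16] D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.

[17] P. Kleer and D. Noordenbos. Bayesian optimal stopping with maximum value knowledge. arXiv:2507.03497.

## A Proofs

### A.1 Proof of Lemma 1

**Proof.** Put $M_0=\gamma$ and $M_j=\max\{M_{j-1},t_j\}$. Put $A_0=0$ and $A_j=j\big(1-(\gamma/M_j)^{1/j}\big)$, so that $\sigma_j(A_j)=M_j$. For $j\ge2$, the arithmetic–geometric mean inequality gives
$$(j-1)\Big(\frac{\gamma}{M_{j-1}}\Big)^{1/(j-1)}+\frac{M_{j-1}}{M_j}\ \ge\ j\Big(\frac\gamma{M_j}\Big)^{1/j}.$$
Equivalently,
$$A_j-A_{j-1}\ge1-M_{j-1}/M_j.$$
For $j=1$ this holds with equality. Hence $0=A_0\le\dots\le A_m\le\lambda$.

Suppose $M_j>M_{j-1}$ and $a\in(A_{j-1},A_j)$. Then $t_j=M_j>\sigma_j(a)$. For $i<j$ we have $t_i\le M_{j-1}<\sigma_{j-1}(a)\le\sigma_i(a)$. Thus $F(a)=M_j$, and
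$$\int_{A_{j-1}}^{A_j}F(a)\,da\ge M_j-M_{j-1}.$$
This inequality also holds when $M_j=M_{j-1}$, because $F\ge0$. Summing over $j$ proves the lemma. ∎

### A.2 Proof of Theorem 1

**Proof.** Fix $\pi^*$, taken nondecreasing in part (b). Use the level version for (a) and (b), and the piece version for (c).

**Size of the policy.** Let $D=nN^3\rho$. The level version takes at most $D+1$ values. In part (b) every cell is an interval, so there are at most $2D+1$ pieces. The piece version is constant strictly between consecutive cell endpoints, so it has at most $4D+1$ pieces. Since $\rho\le2NG^{1/n}$, each count is at most $5D\le k$.

**Options and scores.** Fix an agent, and let $y=u^\pi$ and $R=\pi(y)-C(y)$. An *option* is a pair $(E,u)$. It is *available* if $E$ is open and its site contains $u$. For $E$ in band $i$, define the *score*
$$\nu(E,u)=g_E+\frac{\pi_E-C(u)-R}{z_i},$$
which does not depend on $a$. The *gain* of an available option is
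$$P_a(E)-C(u)-R=z_i\big(\nu(E,u)-s_i(a)\big). \tag{5}$$

A feature in no site has utility $-C(u)\le R$. So if some available option has positive gain, the agent takes an available option $(E,u)$ of largest gain. The yield is then at least $g_E$, because $P_a(E)\ge\pi_E$ and $\tau\ge\tau_E$ on the site. In every case the yield is nonnegative.

Call $(E,u)$ *ordinary* if $u\in E$ in the level version, or if $u\in\{\min E,\max E\}$ in the piece version. An ordinary option has $\pi_E-C(u)\le R$, so $\nu(E,u)\le g_E\le1$. It is therefore available whenever its score exceeds $s_i(a)$. Let $t_i$ be the largest score of an ordinary option in band $i$, or $-\infty$ if there is none.

**The level version.** Call $a$ *good* if no $t_i$ lies in $(s_i(a),s_i(a)+\epsilon]$. Let $a$ be good, and suppose $j$ is the first band with $t_j>s_j(a)$. By (5):

- ordinary options in earlier bands have gain at most $0$;
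- the best ordinary option in band $j$ has gain greater than $\epsilon z_j$;
- ordinary options in later bands have gain less than $z_{j+1}<\epsilon z_j$.

The agent thus takes an option of score $t_j$ and yields at least $t_j$. With $F$ as in Lemma 1, this proves
$$\text{the yield under }\pi_a\text{ is at least }F(a)\text{ for every good }a. \tag{6}$$
If $y$ lies in a cell $E$, the option $(E,y)$ shows that
$$\max_it_i\ge g_E-\epsilon. \tag{7}$$

**The piece version.** We define a number $t_0$ so that (6) and (7) hold for the sequence $t_0,t_1,\dots,t_n$.

Call $E$ *enclosing* if $\min E<u_0<\max E$. If $E$ is not enclosing, each of its non-ordinary options is strictly worse than its nearer endpoint.

Since $\tau$ is monotone, all enclosing cells have the same $\tau_E$. If there are any, let $W$ be the one with the largest $\pi_E$, and let $\beta$ be its band. Whenever an enclosing cell has $g_E>s_0(a)$, so does $W$. In that case $W$ is open, because $s_0\ge s_\beta$. Its offer is also the largest among open enclosing cells, by monotonicity within a band and by (4) across bands.

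Hence the only non-ordinary option the agent can take is $(W,u_0)$, which we call *staying*. It costs nothing and is available exactly when $g_W>s_0(a)$. Let $\nu_W$ be its score. We add to the definition of a good $a$ the requirement that $\nu_W\notin(s_\beta(a),s_\beta(a)+\epsilon]$.

Call staying *preferred* if it beats every ordinary option in band $\beta$, comparing scores first and features second. This property does not depend on $a$.

*Case 1: there is no enclosing cell, or staying is not preferred.* Put $t_0=\gamma$, which never exceeds $s_0(a)$. If staying has positive gain, then the ordinary option that beats it is available. The argument for the level version therefore gives (6).

*Case 2: staying is preferred.* The set of $a\ge0$ with $g_W>s_0(a)$ and $\nu_W>s_\beta(a)$ is an interval $[0,a_0)$, possibly with $a_0=0$. Put $t_0=s_0(a_0)\le\max\{\gamma,g_W\}$.

For $a\ge a_0$, we have $t_0\le s_0(a)$, and staying is either unavailable or has nonpositive gain. The earlier argument applies again.

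For good $a<a_0$, staying is available with gain greater than $\epsilon z_\beta$, so it beats the later bands. It beats band $\beta$ because it is preferred. It beats the earlier bands because it is free and, by (4), has a larger offer. The yield is at least $g_W\ge t_0=F(a)$. This proves (6).

To prove (7), let $y\in E$. If $E$ is not enclosing, one of its endpoints lies between $u_0$ and $y$ inclusive. That endpoint costs at most $C(y)$, so its score is at least $g_E-\epsilon$.

If $E$ is enclosing, then $R\le\pi(y)\le\pi_W+\epsilon z_\beta$, where we use (4) if $W$ lies in a later band than $E$. Hence
$$\nu_W\ge g_W-\epsilon\ge g_E-\epsilon.$$
In Case 1 we have $t_\beta\ge\nu_W$. In Case 2, every $a$ with $s_0(a)<g_W-\epsilon$ lies in $[0,a_0)$, so $t_0\ge g_W-\epsilon$. Thus (7) holds in both cases.

**Averaging.** Since $\sigma_j'\ge\gamma$, the values of $a$ that are not good have measure at most $(n+1)\epsilon/\gamma$.

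If $y$ lies in a cell $E$, then $g_E\ge\pi(y)\tau(y)-2\epsilon$. If $y$ lies in a band but in no cell, then $\pi(y)\tau(y)<\epsilon$. So whenever $y$ lies in a band, Lemma 1, (6) and (7) show that the integral of the yield over $[0,\lambda]$ is at least
$$\pi(y)\tau(y)-3\epsilon-\gamma-(n+1)\epsilon/\gamma.$$

The probability that $y$ lies in no band is at most $\epsilon$. Let $x$ denote $V_k^{\rm lev}$ in (a), and $V_k^{\rm pc}$ in (b) and (c). Then $V(\pi_a)\le x$ for every $a$. Taking expectations over the agent gives
$$V(\pi^*)\le m(1-\gamma^{1/m})x+\gamma+7\epsilon+(n+1)\epsilon/\gamma.$$
This also holds trivially for $\gamma=1$.

For $\gamma\ge\delta/2$, the last two terms total at most $11n\epsilon/\delta\le\delta/2$. Replacing $\gamma$ by $\max\{\gamma,\delta/2\}$ increases the expression in (2) by at most $\delta/2$. Therefore $V(\pi^*)\le\Phi_m(x)+\delta$. Taking the supremum over $\pi^*$ completes the proof. ∎

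### A.3 Proof of Theorem 2

**Proof.** Set
$$\epsilon=\delta/2,\quad K=\lceil nk/\epsilon\rceil,\quad\Delta_i=\epsilon(4K)^{-i}\ \ (0\le i<n),\quad\Delta_n=0,\quad b=\Delta_{n-1}/12.$$
The hypothesis gives $G\ge1/b$.

**Nominal costs.** Each agent receives a nominal cost $\hat C$ with values in $[0,1]\cup\{4\}$. It is zero at $u_0$ and nondecreasing in $|u-u_0|$. The true cost is
$$C(u)=c\,\big(\hat C(u)+b|u-u_0|\big),$$
where $c$ is independent and uniform on $[1-b,1]$. Both assumptions then hold.

Features of nominal cost $4$ are never reported, and $|C-\hat C|\le b$ at all other features. Consequently,
$$\text{the report maximizes the nominal utility }\pi-\hat C\text{ up to }2b. \tag{8}$$
We use no other property of the response.

**Movers.** Let $r\in(0,1)$ be chosen below, and put $t_j=r^{n-j}$ for $0\le j\le n$. For $1\le i<n$, choose a cluster of features
$$y_{i,1}>\dots>y_{i,K}\quad\text{in}\quad\big(\max\{t_{i-1},t_i-\epsilon\},\,t_i\big].$$
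Put $y_{n,l}=1$ for all $l$, and put $\pi_{i,l}=1-l\Delta_i$ for $1\le i\le n$. The numbers $\pi_{i,l}$ are at least $1-\epsilon/4$. They increase with $y_{i,l}$, in steps of at least $12b$.

A *mover* has a class $j\in\{1,\dots,n\}$ and a column $l\in\{1,\dots,K\}$, and starts to the left of all these features. For $u\ne u_0$, the *stage* of $u$ is the least $i\ge1$ with $u\le y_{i,l}$. The nominal cost at stage $i$ is
$$\hat C(u)=\begin{cases}\pi_{i,l},&i<j,\\ \pi_{j,l}-3b,&i=j,\\4,&i>j.\end{cases}$$

The benchmark $\pi^\circ$ equals $\pi_{i,l}$ at $y_{i,l}$ and is zero at the movers' starting points. Under it, a mover has nominal utility $3b$ at $y_{j,l}$ and at most $0$ elsewhere. By (8), the mover reports $y_{j,l}$ and yields at least $t_j-2\epsilon$.

Now let $\pi$ take at most $k$ values. Call column $l$ *clean* if, for every $1\le i<n$, all values of $\pi$ are at distance at least $\Delta_i/2$ from $\pi_{i,l}$. For a given $i$, each value spoils at most one column. So at most $(n-1)k$ columns are not clean.

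In a clean column, let $i$ be the first stage below $n$ that contains a feature with $\pi(u)\ge\pi_{i,l}+\Delta_i/2$. Put $i=n$ if there is none. We claim that
$$\text{movers of class }j<i\text{ stay at }u_0,\text{ and movers of class }j\ge i\text{ yield at most }t_i. \tag{9}$$

For $j<i$, every move has nominal utility at most $-\Delta_{n-1}/2+3b=-3b$, while staying has nonnegative utility. For $j=i$, later stages cost $4$. For $j>i$, stage $i$ offers nominal utility at least $\Delta_i/2$. Later stages offer at most
$$K\Delta_{i+1}+3b<\Delta_i/2-2b.$$
The claim follows from (8), since features up to stage $i$ have CATE at most $t_i$.

**Part (a).** Take $r=x^{1/(n-1)}$. All agents are movers who start at $0$. The column is uniform and independent of the class, and $\mathbb P(j\ge i)=r^{i-1}$ for $1\le i\le n$. Then
$$\mathbb Et_j=x\big(1+(n-1)(1-r)\big)=\Phi_n(x).$$
Since $\pi^\circ$ is nondecreasing, $V^\uparrow\ge\Phi_n(x)-2\epsilon$.

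Staying yields zero. By (9), the mean yield in a clean column is at most $t_ir^{i-1}=x$. The other columns have probability at most $\epsilon$. Hence $V_k^{\rm lev}\le x+\epsilon$.

**Part (b).** Take $r=x^{1/n}$, so that $t_0=x$. Choose starting points
$$o_1<o_1'<\dots<o_K<o_K'\quad\text{in}\quad(t_0-\eta,t_0],\qquad\eta=\min\{\epsilon,\,t_0,\,y_{1,K}-t_0\}.$$
Movers in column $l$ start at $o_l$. The choice of $\eta$ makes their nominal costs nondecreasing in distance.

Add a class $0$. Its agents in column $l$ start at $o_l'$ and have nominal cost $4$ for every move. Columns remain uniform and independent of the class, and $\mathbb P(j\ge i)=r^i$ for $0\le i\le n$.

Set $\pi^\circ(o_l')=1-\epsilon$. Every move has nominal cost at least $1-\epsilon/2$, so the added features do not change the movers' reports. Class $0$ yields at least $t_0-2\epsilon$. Thus
$$V^*\ge\mathbb Et_j-2\epsilon=\Phi_{n+1}(x)-2\epsilon.$$

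Let $\pi$ have at most $k$ pieces. All but $nk\le\epsilon K$ columns are clean and satisfy $\pi(o_l)=\pi(o_l')$. Consider such a column.

- If the common value is at least $\epsilon$, every move has nominal utility at most $\epsilon/2<\epsilon-2b$. All agents stay and yield at most $t_0=x$.
- Otherwise, agents who stay yield at most $\epsilon$. By (9), the mean yield is at most $\epsilon+t_ir^i=\epsilon+x$.

Therefore $V_k^{\rm pc}\le x+2\epsilon$. ∎

**Softmax manipulation.** In part (a), let the agents instead apply softmax with multiplier $G=k^\alpha$ to their nominal utilities, where $\alpha>n-1$. Under any policy, (8) fails with probability at most $|\mathcal U|e^{-2bG}$. For fixed $n$ and $\delta$, we have $|\mathcal U|=O(k)$ and $bG=\Omega(k^{\alpha-n+1})$. This probability therefore tends to zero. Together with Theorem 1(a), this proves the remark after Corollary 1.

### A.4 Proof of Proposition 1

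**Proof.** Suppose an agent reports $y$ under $\pi$, with $\tau(y)\ge t>0$. Switching to $\mathbb I\{\tau\ge t\}$ weakly raises the utility of $y$. It weakly lowers the utility of every $u$ with $\tau(u)<t$. The agent still prefers $y$ to each such $u$, and so yields at least $t$. All other agents have nonnegative yield.

Hence $t\,\mathbb P(\tau(u^\pi)\ge t)\le x$, and
$$V(\pi)\le\int_0^1\min\{1,x/t\}\,dt=x+x\ln(1/x)\le x+1/e.$$

Under Assumption 2 a cutoff has at most two pieces, so $V^*-V_k^{\rm pc}\le1/e$. For the reverse bound, apply Theorem 2(b) at the maximizer in (3), and let $n\to\infty$ and $\delta\to0$. ∎

### A.5 Proof of Proposition 2

**Proof.** We may assume $\delta<1$. Choose $n\ge2$ with $(1-1/n)^n\ge1/e-\delta/2$, and let $x$ maximize $\Phi_n(x)-x$. Use the instance of Theorem 2(a), with $n+1$ in place of $k$ and $\delta/4$ in place of $\delta$. Its sensitivity depends only on $\delta$.

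Each cluster may be placed anywhere in a window of positive length. We place it inside a single interval of the given partition. A policy constant on the intervals then takes at most $n+1$ values on $\mathcal U$: one at $0$, one on each of the $n-1$ clusters, and one at $1$. Its loss against $V^\uparrow$ is at least $(1-1/n)^n-\delta/2\ge1/e-\delta$. ∎

### A.6 Proof of Proposition 3

**Proof.** Put $z=\sqrt{L/(Gk)}$. If $z\ge1$, the claimed bound exceeds $1$, so assume $z<1$. Given $\pi^*$, let $\pi=(1-z)\pi^*$ and $g=\pi\tau$.

On each of the $k$ intervals whose features all have positive CATE, let $\pi'$ equal the maximum of $\pi+zg$ over that interval. Put $\pi'=0$ on the other intervals. Then $\pi'$ is a policy, and all its yields are nonnegative.

Consider an agent with report $y$ and utility $R$ under $\pi$. If $g(y)\le L/k$, the yield falls by at most $L/k$. Otherwise the CATE is positive throughout the interval of $y$, so $y$ has utility at least $R+zg(y)>R$ under $\pi'$.

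The new report $u$ therefore has $\pi'(u)=\pi(w)+zg(w)$ for some $w$ in the same interval as $u$. By the Lipschitz property of the cost, its utility is at most $R+zg(w)+L/k$. Hence $g(w)\ge g(y)-L/(kz)$, and the new yield is at least
$$\pi(w)\tau(u)\ge g(w)-L/k\ge g(y)-2L/(kz).$$

Combining this with (1) gives
$$V(\pi^*)-V(\pi')\le3Gz+\frac{2L}{kz}=5\sqrt{GL/k}.\qquad∎$$
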